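# The Large-Sample Limit of Triangular Flows: Implicit Penalty, Exact Bias, and Dimension Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Triangular flows are trained by minimizing an empirical Kullback-Leibler (KL) divergence over a ball of $s$-smooth maps. In dimension $d>2s$ this class is not Donsker, and existing theory gives only orders of magnitude. We identify the first-order limit of the estimator in this regime. Up to a KL error $o(n^{-s/d})$, it solves a deterministic convex problem: the population divergence minus $n^{-s/d}$ times an integral functional defined by a Poisson cell problem. For almost every target, the error in a smooth statistic of the generated law, multiplied by $n^{s/d}$, converges to a deterministic limit, for which we give a formula. When $d<2s$ the same error satisfies an efficient central limit theorem. We also obtain the exact train-test gap, the first-order effect of coordinate ordering, and sharp Wasserstein rates.

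## 1 Introduction

Triangular flows estimate the Knöthe-Rosenblatt (KR) map between an unknown density and a known source, and invert it to generate samples. Irons, Scetbon, Pal and Harchaoui [1] bounded the KL risk of the likelihood-trained flow by $n^{-1/2}$, $n^{-1/2}\log n$ or $n^{-s/d}$, according as $d<2s$, $d=2s$ or $d>2s$. For $d<2s$, Wang and Marzouk [2] improved this to the minimax rate $n^{-2s/(2s+d)}$. The regime $d>2s$ is the relevant one for high-dimensional data, and it is much less understood.

Birgé and Massart [3] showed that empirical risk minimization can be suboptimal over classes of this size. Suboptimality of least squares has since been proved for convex regression [4] and for Lipschitz regression [5, 6], and [7] studies the risk at a fixed convex function. Kur, Putterman and Rakhlin [8] showed that the cause is bias rather than variance. These results concern the size of the error. To our knowledge, no limit theorem identifies the error itself for a likelihood estimator over a non-Donsker smoothness ball.

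**Contributions.** We prove such a theorem for triangular flows, for every integer $s\ge1$ and every $d>2s$. The flow gains likelihood by oscillating between neighboring data points. The gain depends on how much of the derivative bound is left unused by the large-scale shape of the map, so the constraint acts as a penalty even deep inside the class. We identify this penalty (Theorem 3.3) and the bias it produces in the generated law (Theorem 4.1).

The cell problem is modeled on stochastic homogenization [9] and on boundary functionals in random matching [10]. One estimate uses the Fourier method of [11]. The central limit theorem for $d<2s$ adapts Nickl's score argument [12].

## 2 Triangular Flows

**Smoothness classes.** Let $Q=[0,1]^d$ and $\nabla^su=(D^\alpha u)_{|\alpha|=s}$. Fix any norm $|\cdot|$ on such arrays, and set
$$\|u\|_s=\max\Big(\max_{|\alpha|<s}\|D^\alpha u\|_\infty,\ \operatorname{ess\,sup}|\nabla^su|\Big),\qquad u\in W^{s,\infty}(Q).$$
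The symbol $\|\cdot\|_2$ always denotes the $L^2$ norm, taken with the Euclidean norm on arrays. When discussing the $k$th component of a map, we write $\bar v=\int_0^{x_k}v\,dx_k$, and call $v$ *balanced* if $\int_0^1v\,dx_k\equiv0$. The default is $k=1$.

**Definition 2.1.** $\mathcal T_M$ is the set of maps $S:Q\to Q$ with $S_k=\bar q_k$, where $q_k$ depends only on $x_{k:d}$ and
$$q_k\ge1/M,\qquad\|q_k\|_s\le M,\qquad\int_0^1q_k\,dx_k\equiv1.$$
We write $\mathcal Q_M$ for the set of admissible $q_1$.

This is the type of class used in [1, 2], with derivatives counted by total order as in [2].

**Assumption 2.1.** The source is $g(y)=\prod_kg_k(y_k)$, where each $g_k$ is a smooth, positive, log-concave density on $[0,1]$.

The pullback of $g$ by $S$ is $p_S=\prod_kp_{q_k}$, where $p_{q_k}=g_k(\bar q_k)q_k$ is the conditional density of $x_k$ given $x_{(k+1):d}$.

**Assumption 2.2.** The target is $f=p_{S^*}$ with $S^*\in\mathcal T_{M'}$, for some fixed $1<M'<M$.

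**Kullback-Leibler objective.** Let $P$ have density $f$, and let $P_n$ be the empirical measure of $n$ independent samples. The estimator $S^n$ is any measurable minimizer over $\mathcal T_M$ of
$$\widehat{\mathrm{KL}}(S)=P_n\log(f/p_S).$$
It generates the law $\widehat P$ with density $f_n=p_{S^n}$. The population objective splits as $\mathrm{KL}(f|p_S)=\sum_k\mathrm{KL}_k(q_k)$, with $\mathrm{KL}_k(q)=P\log(p_{q_k^*}/p_q)$. The sample objective splits in the same way.

The derivative of $\log p_q$ in a balanced direction $v$ is the score
$$\Psi_q(v)=v/q+(\log g_k)'(\bar q)\,\bar v.$$
Since $p_q\Psi_q(v)=D_k(g_k(\bar q)\bar v)$, we have
$$\int\Psi_{q_k}(v)\,p_S=0.\tag{1}$$
The second derivative of $\mathrm{KL}_k$ along $v$ is $P[(v/q)^2-(\log g_k)''(\bar q)\bar v^2]\asymp\|v\|_2^2$. Hence $\mathrm{KL}_k$ is strongly convex, and
$$\mathrm{KL}(p_S|p_{S'})\asymp\|p_S-p_{S'}\|_2^2\asymp\sum_k\|q_k-q_k'\|_2^2\quad\text{on }\mathcal T_{M+1}.\tag{2}$$

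## 3 The Effective Problem

Throughout this section $d>2s$. We put
$$\lambda=n^{-s/d},\qquad\gamma=1-s/d,\qquad K=\{A:|A|\le M\},\qquad q^*=D_1S_1^*.$$
Proofs not given in the text are in the Supplement.

### 3.1 The cell problem

**Definition 3.1.** Let $\mathcal N$ be a unit-intensity Poisson process on $\mathbb R^d$, and let $\zeta=\mathcal N-\mathrm{Leb}$. For $A\in K$, set
$$V_L(A)=\sup\big\{\zeta(w):w\in W^{s,\infty}(\mathbb R^d),\ \operatorname{supp}w\subset[0,L]^d,\ A+\nabla^sw\in K\text{ a.e.}\big\},$$
$$\sigma(A)=\sup_{L>0}L^{-d}\,\mathbb EV_L(A).$$
Define $V_L^0$ in the same way, with the additional constraint $\int w\,dx_1\equiv0$. Set $\sigma=0$ outside $K$.

For $s=1$ and the Euclidean norm, $V_L(0)/M$ is the cost of transporting the Poisson points to Lebesgue measure, with the boundary acting as a free reservoir.

**Proposition 3.2.**

(a) $\sigma$ is continuous, concave on $K$, positive in the interior of $K$, and zero on $\partial K$.

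(b) Both $L^{-d}V_L(A)$ and $L^{-d}V_L^0(A)$ converge to $\sigma(A)$ in $L^1$ as $L\to\infty$.

(c) If the norm is strictly convex, then $\sigma$ is strictly concave on $K$.

### 3.2 The limit of the estimator

Define
$$H(q)=\int_Q\frac{f^\gamma}{q^*}\,\sigma(\nabla^sq)\,dx,\qquad F_\lambda(S)=\mathrm{KL}(f|p_S)-\lambda H(D_1S_1).$$
On the compact set $\mathcal Q_M\subset L^2$, convergence of $q$ implies weak convergence of $\nabla^sq$. So $H$ is concave and upper semicontinuous there, and $F_\lambda$ has a unique minimizer $S^\lambda\in\mathcal T_M$. It satisfies $S_k^\lambda=S_k^*$ for $k\ge2$.

**Theorem 3.3 (effective problem).** Let $d>2s$. Uniformly over $S^*\in\mathcal T_{M'}$,
$$\mathbb E\,\mathrm{KL}(p_{S^\lambda}|f_n)=o(\lambda),\qquad\mathbb E\big|\widehat{\mathrm{KL}}(S^n)-F_\lambda(S^\lambda)\big|=o(\lambda).$$
In particular, $\mathbb E\,\mathrm{KL}(f|f_n)=\mathrm{KL}(f|p_{S^\lambda})+o(\lambda)$.

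*Proof idea.* At a suitable scale above $n^{-1/d}$, any admissible function is close to a polynomial on most cubes. On each such cube, its correlation with the sampling noise is at most the value of a cell problem. Conversely, cell optimizers can be attached to any large-scale shape.

Under the conditions of Theorem 4.4(b), the deterministic term $\mathrm{KL}(f|p_{S^\lambda})$ has order $\lambda$ in the worst case. At a fixed target it is smaller, and the theorem gives the exact amount of overfitting.

**Corollary 3.4 (train-test gap).** For a fixed target, $\mathbb E\,\mathrm{KL}(f|f_n)=o(\lambda)$, and
$$n^{s/d}\big[\mathrm{KL}(f|f_n)-\widehat{\mathrm{KL}}(S^n)\big]\longrightarrow H(q^*)>0\quad\text{in }L^1.$$

*Proof.* Let $q^\lambda=D_1S_1^\lambda$. Comparison with $S^*$ gives $0\le\mathrm{KL}_1(q^\lambda)\le\lambda(H(q^\lambda)-H(q^*))$. Thus $q^\lambda\to q^*$. Upper semicontinuity then gives $H(q^\lambda)\to H(q^*)$ and $\mathrm{KL}_1(q^\lambda)=o(\lambda)$. Apply Theorem 3.3. ∎

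## 4 Bias, Dimension Ordering, Wasserstein Rates

**Limit of the generated law.** For $\varphi\in W^{s,\infty}(Q)$ and $X\sim f$, put
$$\varphi_k=\mathbb E[\varphi|X_{k:d}]-\mathbb E[\varphi|X_{(k+1):d}],\qquad u_k=D_k\Big(\frac1{g_k(S_k^*)}\int_0^{x_k}p_{q_k^*}\varphi_k\,dx_k\Big).$$
Then $\varphi-P\varphi=\sum_k\varphi_k$. Each $u_k$ is balanced, $\|u_k\|_s\lesssim\|\varphi\|_s$, and $\Psi_{q_k^*}(u_k)=\varphi_k$. For a uniform source, $u_k=q_k^*\varphi_k$. When $d>2s$, define
$$\Phi(t)=\int_Q\frac{f^\gamma}{q^*}\Big[\sigma(\nabla^sq^*+t\nabla^su_1)-\Big(1+\frac{tu_1}{q^*}\Big)\sigma(\nabla^sq^*)\Big]dx.$$
This function is concave near $0$, and $\Phi(0)=0$. Call the target *regular* if $\sigma$ is differentiable at $\nabla^sq^*(x)$ for almost every $x$.

**Theorem 4.1 (limit of the generated law).** Fix a target and $\varphi\in W^{s,\infty}(Q)$.

(a) If $d<2s$, then $\sqrt n(\widehat P\varphi-P\varphi)$ converges in law to $N(0,\operatorname{Var}_P\varphi)$.

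(b) If $d>2s$, the distance from $n^{s/d}(\widehat P\varphi-P\varphi)$ to the interval $[\Phi'(0+),\Phi'(0-)]$ tends to $0$ in $L^1$. For a regular target,
$$n^{s/d}(\widehat P\varphi-P\varphi)\xrightarrow{L^1}\int_Q\frac{f^\gamma}{q^*}\Big[\nabla\sigma(\nabla^sq^*)\cdot\nabla^su_1-\sigma(\nabla^sq^*)\frac{u_1}{q^*}\Big]dx.\tag{3}$$

The first term of (3) is the weak form of a nonlinear diffusion of order $2s$. For a uniform source, the second term moves mass away from regions where $\sigma(\nabla^sq^*)f^{-s/d}/q^*$ is large, such as regions of low density.

**Proposition 4.2.** Let $d>2s$.

(a) Given any target, replace $q^*$ by $q^*+\pi$, where $\pi$ is a small balanced polynomial of degree at most $s+1$. For Lebesgue-almost every $\pi$, the new target is regular.

(b) Suppose the norm is strictly convex. Consider the targets in $\bigcup_{M'<M}\mathcal T_{M'}$ with all $q_k^*\in C^s$, in the $\|\cdot\|_s$ topology. For an open dense set of them, some polynomial $\varphi$ satisfies $\mathbb E\widehat P\varphi-P\varphi\asymp n^{-s/d}$.

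In the setting of (b), the generator therefore fails to reproduce moments at the rate $n^{-1/2}$, although the training sample does reproduce them at that rate.

**Dimension ordering.** For anisotropic smoothness, [1] selects a coordinate ordering by minimizing an upper bound. For isotropic smoothness we can describe the actual first-order effect of the ordering. Note that $x_1$ is the coordinate generated last.

**Corollary 4.3.** Let $d>2s$, let the $g_k$ be equal, and let the norm be invariant under coordinate permutations. Take two orderings that satisfy Assumption 2.2 and generate the same coordinate last. Their fitted densities are within $o(\lambda)$ in expected KL divergence, and they have the same function $\Phi$. Statistics that do not involve this coordinate have no bias of order $\lambda$.

*Proof.* None of $q^*$, $H$, $p_{S^\lambda}$ and $u_1$ depends on the order of $x_2,\dots,x_d$. If $\varphi$ does not involve $x_1$, then $u_1=0$. ∎

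**Wasserstein rates.** The bounds in [1] for $\mathbb EW_1$ are $n^{-1/4}$ when $d<2s$ and $n^{-s/(2d)}$ when $d>2s$. The minimax rate for $s$-smooth densities with $d\ge3$ is $n^{-(s+1)/(2s+d)}$ [13].

**Theorem 4.4.** The following suprema are over $S^*\in\mathcal T_{M'}$.

(a) If $3\le d<2s$, then $\sup\mathbb EW_1(\widehat P,P)\lesssim n^{-(s+1)/(2s+d)}$.

(b) Let $d>2s$. Suppose the norm is strictly convex, or $M'$ is sufficiently close to $M$. Then
$$\sup\mathbb EW_1(\widehat P,P)\asymp n^{-(s+1)/(2d)},\qquad\sup\mathbb E\,\mathrm{KL}(f|f_n)\asymp n^{-s/d}.$$

**Remark 4.1.** We do not treat $d=2s$. We have no closed form for $\sigma$, and we do not know whether every target is regular.

## Supplement

Constants may depend on $s,d,M,M',g$ and the norm. Estimates are uniform over $S^*\in\mathcal T_{M'}$ unless a target is fixed. We write $o_1(\lambda)$ for a random variable with $L^1$ norm $o(\lambda)$, and $\omega(\eta)$ for a quantity independent of $n$ that tends to $0$ with $\eta$. Put
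$$\xi=P_n-P,\qquad\varepsilon=n^{-1/d},\qquad\rho_n=n^{-s/(2s+d)},\qquad q^n=D_1S_1^n,\qquad\Delta^2=\sum_k\|q_k^n-q_k^*\|_2^2.$$
On sets bounded in $\|\cdot\|_s$, convergence in $L^2$ implies convergence in $C^{s-1}$, by compactness.

### A Empirical process bounds

Let $E_j$ denote averaging over dyadic cubes of side $2^{-j}$. Put $e_j(u)=\|\nabla^su-E_j\nabla^su\|_2$, which is nonincreasing in $j$. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $s$ on these cubes. The Poincaré inequality and Taylor's theorem on each cube give
$$\|u-\Pi_ju\|_2\le C2^{-js}e_j(u),\qquad\|u-\Pi_ju\|_\infty\le C2^{-js}\|u\|_s.$$
Let $a$ be a deterministic function with $|a|\le C$. Let $Y_j$ be the norm of the functional $v\mapsto\xi(av)$ on the range of $\Pi_j$. Expanding in an orthonormal basis gives $\mathbb EY_j^2\le C2^{jd}/n$. Telescoping gives, for $i\le J$,
$$|\xi(au)|\le Y_i\|u\|_2+\sum_{i\le j<J}Y_{j+1}\|u-\Pi_ju\|_2+C2^{-Js}\|u\|_s.\tag{4}$$

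**Lemma A.1.** Let $d>2s$. The supremum of $|\xi(au)|$ over $\|u\|_s\le1$ has $L^2$ norm:

(a) at most $C\lambda$;

(b) $o(\lambda)$, if we also require $\|D_1u\|_s\le1$;

(c) at most $C\lambda(L^{s-d/2}+\eta^{2s/d})$, if we also require $e_{j_*}(u)\le\eta<1$, where $2^{-j_*}\ge L\varepsilon$ and $L\ge1$.

(d) If instead $d<2s$, then $|\xi(u)|\le Z(\rho_n\|u\|_2+\rho_n^2\|u\|_s)$ for all $u$, with $\mathbb EZ^2\le C$.

*Proof.* For (a), take $i=0$ and $2^{-J}\asymp\varepsilon$ in (4). For (c), take $2^{-J}\asymp\eta^{2/d}\varepsilon$ and split the sum at $j_*$. For (d), take $2^i\asymp n^{1/(2s+d)}$ and let $J\to\infty$.

For (b), first suppose $u$ depends only on $x'=x_{2:d}$. The same argument in dimension $d-1$ gives $C(n^{-s/(d-1)}+n^{-1/2}\log n)=o(\lambda)$, even if $a$ depends on all coordinates. In general, write
$$u(x)=u(0,x')+\int_0^11_{\{t<x_1\}}D_1u(t,x')\,dt$$
and apply this bound with the weights $a1_{\{t<x_1\}}$. ∎

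Since $\widehat{\mathrm{KL}}_k(q_k^n)\le0$, both $\mathrm{KL}_k(q_k^n)$ and $|\widehat{\mathrm{KL}}_k(q_k^n)|$ are at most $\xi(\log p_{q_k^n}-\log p_{q_k^*})$. For $d>2s$ this gives
$$\mathbb E\Delta^2\le C\lambda,\qquad\mathrm{KL}_k(q_k^n)+|\widehat{\mathrm{KL}}_k(q_k^n)|=o_1(\lambda)\quad(k\ge2).\tag{5}$$
For $d<2s$ it gives $\Delta\le C(1+Z)\rho_n$.

First-order optimality and (1) show that every admissible $q$ satisfies
$$(P_n-\widehat P)\,\Psi_{q_k^n}(q-q_k^n)\le0.\tag{6}$$

**Lemma A.2.** Let $\|\cdot\|_{-s}$ be the norm dual to $\|\cdot\|_s$. If $d<2s$, then $\mathbb E\|\widehat P-P_n\|_{-s}\le C\rho_n^2$. If $d>2s$, then $\mathbb E\|\widehat P-P\|_{-s}\le C\lambda$, and $|(\widehat P-P)\varphi_k|\le C\Delta^2+o_1(\lambda)$ for $k\ge2$ and $\|\varphi\|_s\le1$.

*Proof.* Since $M'<M$, the functions $q_k^*\pm cu_k$ are admissible for a small constant $c$. The corresponding scores in (6) equal $\pm c\varphi_k+r_\pm$, where $r_\pm$ depends only on $x_{k:d}$, $\|r_\pm\|_s\le C$ and $\|r_\pm\|_2\le C\Delta$. By (2),
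$$c|(P_n-\widehat P)\varphi_k|\le\max_\pm|\xi(r_\pm)|+C\Delta^2.$$
Apply Lemma A.1 and the bounds on $\Delta$. ∎

### B Proof of Proposition 3.2

The cell values are nonnegative and concave in $A$. They are superadditive over boxes with disjoint interiors. Tiling therefore gives $L^{-d}\mathbb EV_L\to\sigma$, so $\sigma$ is concave.

**Part (a).** Convolve a feasible $w$ with a Schwartz kernel at scale $r$, whose Fourier transform equals $1$ near $0$ and is supported in $|k|\le1/r$. This changes $w$ uniformly by at most $Cr^s$. The Fourier transform of $\zeta|_{[0,L]^d}$ has second moment $L^d$ at each frequency. If all feasible $w$ satisfy $\int m|\hat w|^2\le CL^d$, Cauchy-Schwarz gives
$$\sigma(A)\le Cr^s+C\Big(\int_{|k|\le1/r}\frac{dk}{m(k)}\Big)^{1/2}.\tag{7}$$
Taking $m=|k|^{2s}$ shows that $\sigma$ is bounded, because $d>2s$.

Let $A_0\in\partial K$. Choose a linear functional $\ell$ with $\ell(A_0)=M=\max_K\ell$. If $\ell(A)\ge M-\delta$, then $\ell(\nabla^sw)$ is bounded, is at most $\delta$, and has integral zero. Its squared $L^2$ norm is thus at most $C\delta L^d$, and we may take
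$$m=|k|^{2s}+\delta^{-1}\Big(\sum_\alpha\ell_\alpha k^\alpha\Big)^2.$$
The polynomial is nonzero almost everywhere, so the integral in (7) tends to $0$ with $\delta$. Hence $\sigma(A)\to0=\sigma(A_0)$ as $A\to A_0$.

A negative bump in an empty unit cube shows that $\sigma(0)>0$. Concavity gives positivity and continuity in the interior.

**Part (b).** Adding a point to the cube changes $V_L$ by at most $CL^s$. The Poisson Poincaré inequality bounds the variance by the expected integral of the squared change [14, Theorem 18.7]. So $\operatorname{Var}V_L\le CL^{d+2s}=o(L^{2d})$, which proves the claim for $V_L$.

Since $0\le V_L^0\le V_L$, it remains, by tiling, to find for interior $A$ a box $B$ whose constrained value has mean at least $(\sigma(A)-\omega(\eta))|B|$.

The feasible set is compact in the uniform norm. Smooth functions are dense in it, by rescaling and mollification. We can therefore fix $L$ and a rule that selects $w$ from finitely many smooth feasible functions, with $\mathbb E\zeta(w)\ge(\sigma(A)-\eta)L^d$. Fix also $\chi\in C_c^\infty((0,1)^{d-1})$ with $0\le\chi\le1$ and $\int\chi\ge1-\eta$.

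For $i=1,\dots,m$, tile the slab $[(i-1)L,iL]\times\mathbb R^{d-1}$ by cubes of side $L$, with an independent uniform transverse shift in each slab. Apply the rule in each cube, and multiply the result by $\chi(z/L')$, where $z$ is the transverse corner of the cube. For large $L'$, the sum $W$ is feasible in $B=[0,mL]\times[0,L']^{d-1}$, and
$$\mathbb E\zeta(W)\ge(1-\eta)(\sigma(A)-\eta)|B|.$$

Let $c_i(x')$ be the $x_1$-integral of $W$ over slab $i$. The $c_i$ are i.i.d. bounded elements of $C^s([0,L']^{d-1})$. Their mean $c_\infty$ is the convolution of $\chi(\cdot/L')$ with a fixed function, so its derivatives are $O(1/L')$. By the law of large numbers in $C^s$, we have $c=m^{-1}\sum_ic_i\to c_\infty$ as $m\to\infty$.

Take $\beta\in C_c^\infty(0,1)$ with integral $1$, and put $W'=L^{-1}\beta(x_1/(mL))\,c(x')$. Then $W-W'$ has zero $x_1$-integrals. For $L'$ large and fixed, $|\nabla^sW'|\le\eta(M-|A|)$ everywhere with probability tending to $1$ as $m\to\infty$. On this event $(1-\eta)(W-W')$ is feasible.

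Finally, $\mathbb E|\zeta(W')|=o(m)$: the part coming from $c_\infty$ is centered with variance $O(m)$, and $\|c-c_\infty\|_\infty\to0$ in $L^2$. The exceptional event contributes $o(m)$, because $\zeta(W)/m$ is bounded in $L^2$. This proves (b).

**Part (c).** The next lemma says that unused room in the constraint can be spent on lowering a function away from the data.

**Lemma B.1.** Fix $\kappa,\Lambda>0$ and $N\in\mathbb N$. The following holds for all sufficiently small $v>0$. Suppose $|\nabla^su|\le M$ on $Q$, $\int_Q|\nabla^su|\le M-\kappa$, and $y_1,\dots,y_N\in Q$. Then some $\phi\in W^{s,\infty}$, supported in the interior of $Q$, satisfies
$$\phi(y_i)=0,\qquad|\nabla^s(u+\phi)|\le M+v,\qquad\int\phi\le-\Lambda v.$$

*Proof.* Subtract from $u$ its Taylor polynomial of degree $s-1$ at the origin. The pairs $(u,y)$ then form a compact subset of $C^{s-1}\times Q^N$. If $\phi$ works for $v$, then $t\phi$ works for $tv$ when $0<t\le1$. So it suffices to find one $v$ that works near a given pair $(u_0,y^0)$.

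By Rademacher's theorem there are an interior point $x_0\notin\{y_i^0\}$ and a polynomial $T$ of degree at most $s$ such that $A=\nabla^sT$ has $|A|<M$ and
$$D^\alpha(u_0-T)=o(|x-x_0|^{s-|\alpha|}),\qquad|\alpha|<s.$$
Given $\delta>0$, choose a closed ball $B\subset\operatorname{int}Q$ centered at $x_0$ and avoiding $y^0$, on which these remainders are at most $\frac\delta2|x-x_0|^{s-|\alpha|}$. Put
$$\varrho=(r^2+|x-x_0|^2)^{1/2},\qquad\chi=(r/\varrho)^{s+d+1}.$$
For each $r>0$, all pairs near $(u_0,y^0)$ have $y_i\notin B$ and $|D^\alpha(u-T)|\le\delta\varrho^{s-|\alpha|}$ on $B$ for $|\alpha|<s$. Let $\theta$ be a cutoff supported in $B$ and equal to $1$ on $\frac12B$. Define
$$\phi=\theta\chi\,(T-u-2\delta\varrho^s).$$
Then $\phi\le-\delta\theta\chi\varrho^s$, so $\int\phi\le-c\delta r^{s+d}$ for small $r$. Since $|D^\alpha\chi|\le C\chi\varrho^{-|\alpha|}$, on $\frac12B$ we have
$$\nabla^s(u+\phi)=(1-\chi)\nabla^su+\chi A+O(\delta\chi),$$
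with a constant independent of $r$ and $B$. This has norm at most $M$ if $\delta$ was chosen small relative to $M-|A|$. Elsewhere $|\nabla^s\phi|\le C_Br^{s+d+1}=:v$. Take $r$ so small that $c\delta r^{s+d}\ge\Lambda v$. ∎

Let $A\ne A'$ lie in $K$, and let $A_0$ be their midpoint, so $|A_0|<M$. Let $L$ be an integer, and let $w,w'$ be optimizers for $V_L(A),V_L(A')$. The fields $A+\nabla^sw$ and $A'+\nabla^sw'$ take values in $K$, and their difference has average $A-A'$. By uniform convexity, the norm of their midpoint has average at most $M-2\kappa$, where $\kappa>0$ does not depend on $L$ or $\mathcal N$.

At least $\kappa L^d/M$ unit cubes then have average at most $M-\kappa$. Discard those containing more than $N\ge2M/\kappa$ points. In expectation, at least $\kappa L^d/(2M)$ remain.

Apply Lemma B.1 on these cubes to $(w+w')/2$ plus a polynomial with top derivative $A_0$. Add the resulting functions $\phi$ to $(w+w')/2$, and multiply by $1-t$, where $t=v/(M-|A_0|)\le1/2$. The result is feasible for $A_0$. Letting $L\to\infty$ gives
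$$\sigma(A_0)\ge\frac{\sigma(A)+\sigma(A')}2-\frac{v\max\sigma}{M-|A_0|}+\frac{\Lambda v\kappa}{4M}.$$
A large $\Lambda$ proves strict concavity. ∎

### C Homogenization of the empirical process

Let $d>2s$. For a deterministic weight $a\ge0$ with bounded Lipschitz norm, put $H_a(q)=\int af^\gamma\sigma(\nabla^sq)$.

**Proposition C.1.** Fix $\delta>0$. The following hold for large $n$.

(U) There is a deterministic map $\Theta:\mathcal Q_M\to\mathcal Q_{M+\delta}$ with $\|\Theta q-q\|_\infty\le C_\delta\lambda$ and
$$\mathbb E\sup_{q\in\mathcal Q_M}\big[\xi(aq)-\lambda H_a(\Theta q)\big]_+\le\delta\lambda.$$

(L) For each deterministic $q\in\mathcal Q_M$ there is a random $q^\sharp\in\mathcal Q_{M+\delta}$ with $\|q^\sharp-q\|_\infty\le C_\delta\lambda$ and
$$\mathbb E\big[\lambda H_a(q)-\xi(aq^\sharp)\big]_+\le\delta\lambda.$$

*Proof.* We prove both statements with $\omega(\eta)$ in place of $\delta$, for $\eta<1/3$.

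*Step 1: parameters.* Let $\mathcal E\subset K$ be a finite $\eta M$-net. Let $\chi(x)=\prod_i\chi_1(x_i)$, where $\chi_1\in C_c^\infty(0,1)$ takes values in $[0,1]$ and equals $1$ on an interval of length $1-\eta$.

There is an integer $m$ with the following property. If $|\nabla^su|\le M$ on $Q$, $A=\int_Q\nabla^su$, and $\|E_m\nabla^su-A\|_2\le1/m$, then some polynomial $T$ with $\nabla^sT=A$ satisfies
$$A+\nabla^s(\chi(u-T))\in(1+\eta)K.\tag{8}$$
To see this, choose $T$ so that $u-T$ has zero $(s-1)$-jet at the origin. Along any such sequence with $m\to\infty$, $\nabla^s(u-T)$ tends weakly to $0$. By Arzelà-Ascoli, $u-T\to0$ in $C^{s-1}$. The left side of (8) is then $(1-\chi)A+\chi\nabla^su+o(1)$.

Put $I=\lceil m^2/\eta\rceil$. For a large constant $L_0$, choose $j_*$ with $2^{-j_*}\in[L_0\varepsilon,2L_0\varepsilon)$. Put $L_1=2^{Im+1}L_0$ and $r=L_1\varepsilon/\eta$.

*Step 2: local values.* For a cube $c$ with corner $x_c$, let $V_c(A)$ and $V_c^0(A)$ be the cell values on $c$ with $\xi$ in place of $\zeta$. Suppose its side lies in $[L_0\varepsilon,L_1\varepsilon]$, and rescale by $(nf(x_c))^{1/d}$.

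The sample points in $c$ then approach a unit Poisson process in total variation, and the centering density tends to $1$. Both limits are uniform, since $f$ is Lipschitz and bounded below. The rescaled values are bounded by a constant times one plus the number of points, so they are uniformly integrable. By Proposition 3.2(b), for $L_0$ large and then $n$ large,
$$\mathbb E\max_{A\in\mathcal E}\Big|V_c(A)-\lambda|c|f(x_c)^\gamma\sigma(A)\Big|\le\frac\eta I\,\lambda|c|,\tag{9}$$
and the same holds for $V_c^0$. We also require $L_0^{s-d/2}\le\eta$.

*Step 3: smoothing.* Fix a smooth compactly supported probability density $k^+$. Let $k^0$ be a smooth compactly supported kernel that reproduces polynomials of degree less than $s$. Dilate $k^0$ until $\int|k^0-k^+*k^0|\le\eta$. The kernel $k=k^++k^0-k^+*k^0$ reproduces the same polynomials and is within $\eta$ of $k^+$ in $L^1$. With $k_r=r^{-d}k(\cdot/r)$, define
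$$v=\chi\,(k_r*q-q),\qquad\Theta q=q+v-\int_0^1v\,dx_1.$$
For $|\alpha|<s$ we have $|D^\alpha v|\le C_\eta r^{s-|\alpha|}$. Moreover,
$$\nabla^s(q+v)=(1-\chi)\nabla^sq+\chi\,k_r^+*\nabla^sq+O(\eta).$$
If $|\alpha|=s$ and $\alpha_1=0$, then $\int_0^1D^\alpha q\,dx_1=0$. Integrating $D^\alpha q$ in $x_1$ against $\chi_1$, or against a small translate of $\chi_1$, therefore gives $O(\eta)$. Hence $\nabla^s\int v\,dx_1=O(\eta)$. It follows that $\Theta q\in\mathcal Q_{M+C\eta}$ and $\|\Theta q-q\|_\infty\le C_\eta\lambda$.

Let $G$ be either $\nabla^sq$ or $E_j\nabla^sq$ with $2^{-j}\le L_1\varepsilon=\eta r$. On $\{\chi=1\}$ we have $\nabla^s\Theta q=k_r^+*G+O(\eta)$. Jensen's inequality and the uniform continuity of $\sigma$ give
$$\int af^\gamma\sigma(G)\le H_a(\Theta q)+\omega(\eta).\tag{10}$$

*Step 4: proof of (U).* Fix $q\in\mathcal Q_M$. By orthogonality of martingale increments, one of the levels $j=j_*-im$, $1\le i\le I$, satisfies
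$$\|E_{j+m}\nabla^sq-E_j\nabla^sq\|_2^2\le C/I.$$
By Markov's inequality, (8) applies after rescaling to all cubes $c$ of that level, apart from a set of volume at most $Cm^2/I\le C\eta$. On each good cube put $w_c=\chi_c(q-T_c)$, where $\chi_c$ is the rescaled cutoff and $\nabla^sT_c=A_c$ is the average of $\nabla^sq$ on $c$.

The remainder $\tilde q=q-\sum_cw_c$ has $\|\tilde q\|_s\le C$. Its top derivative equals $E_j\nabla^sq$ outside a set of volume $C\eta$, so $e_{j_*}(\tilde q)\le C\sqrt\eta$. Lemma A.1(c) gives $\mathbb E\sup_q|\xi(a\tilde q)|\le\omega(\eta)\lambda$.

Choose $A_c'\in\mathcal E$ within $\eta M$ of $A_c/(1+3\eta)$. By (8), $w_c/(1+3\eta)$ is feasible for $A_c'$. Freezing $a$ on each cube gives
$$\sum_c\xi(aw_c)\le(1+3\eta)\sum_ca(x_c)V_c(A_c')+C_\eta\varepsilon\lambda.$$
Sum the errors in (9) over all cubes of all $I$ levels. This sum does not depend on $q$ and has mean at most $\eta\lambda$. Up to errors of mean $\omega(\eta)\lambda$, the right side above is therefore at most $\lambda\int af^\gamma\sigma(E_j\nabla^sq)$. Now (10) proves (U).

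*Step 5: proof of (L).* On each cube $c\subset\{\chi=1\}$ of level $j_*$, the field $\nabla^s\Theta q$ is within $C\eta$ of a constant $A_c'\in\mathcal E$. From a countable dense family, choose $w_c$ attaining $V_c^0(A_c')$ to within $\eta\lambda|c|$. Put $q^\sharp=\Theta q+\sum_cw_c$.

Each $w_c$ is balanced, so $q^\sharp\in\mathcal Q_{M+C\eta}$, and $\|q^\sharp-q\|_\infty\le C_\eta\lambda$. Since $\Theta q$ is deterministic, $\mathbb E|\xi(a\Theta q)|\le Cn^{-1/2}=o(\lambda)$. By (9), $\sum_c\xi(aw_c)$ is within $\omega(\eta)\lambda$ of $\lambda H_a(\Theta q)$ in $L^1$. Apply (10) with $G=\nabla^sq$. ∎

### D Proofs of the main results

Put $b=1/q^*$, so that $H=H_b$.

**Proof of Theorem 3.3.** By (5), only the first component matters. Write $F(q)=\mathrm{KL}_1(q)-\lambda H(q)$.

For $q\in\mathcal Q_M$ and $z=bq-1$, we have $\|\log(1+z)-z\|_s\le C\|q-q^*\|_{C^{s-1}}$. Also, Lemma A.1(b) applies to $\log g_1(\bar q)$. So any random $q\in\mathcal Q_M$ with $\|q-q^*\|_2\to0$ in probability satisfies
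$$\widehat{\mathrm{KL}}_1(q)=\mathrm{KL}_1(q)-\xi(bq)+o_1(\lambda).\tag{11}$$
The bound on the second derivative of $\mathrm{KL}_1$ gives
$$|\mathrm{KL}_1(q)-\mathrm{KL}_1(q')|\le C\|q-q'\|_2\big(\|q-q^*\|_2+\|q'-q^*\|_2\big).\tag{12}$$

For $q\in\mathcal Q_{M+\delta}$, put $Rq=(1-C\delta)q+C\delta q^*$. Since $M'<M$, a suitable $C$ ensures $Rq\in\mathcal Q_M$. This operation does not increase $\mathrm{KL}_1$. It changes $H$ by at most $\omega(\delta)$, and it changes $\xi(bq)$ by at most $\omega(\delta)\lambda$ in $L^1$.

Since $H$ is bounded, $\|q^\lambda-q^*\|_2^2\le C\lambda$. Apply (L) to $q^\lambda$ to obtain $q^\sharp$. Write $X\preceq Y$ if $\mathbb E(X-Y)_+\le(\omega(\delta)+o(1))\lambda$. Then (U), (L), (11) and (12) give
$$F(q^\lambda)\le F(R\Theta q^n)\preceq\widehat{\mathrm{KL}}_1(q^n)\le\widehat{\mathrm{KL}}_1(Rq^\sharp)\preceq F(q^\lambda).$$
Letting $\delta\to0$ proves the statement about optimal values.

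Strong convexity of $F$ and the same chain give $\mathbb E\|R\Theta q^n-q^\lambda\|_2^2\le(\omega(\delta)+o(1))\lambda$. Also $\|R\Theta q^n-q^n\|_2\le C_\delta\lambda+C\delta\Delta$. Hence $\mathbb E\|q^n-q^\lambda\|_2^2=o(\lambda)$. The remaining statements follow from (2), (5) and (12). ∎

**Proof of Theorem 4.1.** Part (a) follows from Lemma A.2, since $\rho_n^2=o(n^{-1/2})$ when $d<2s$.

For (b), Corollary 3.4 gives $\Delta^2=o_1(\lambda)$. By Lemma A.2,
$$(\widehat P-P)\varphi=(\widehat P-P)\varphi_1+o_1(\lambda).$$
Fix a small $t\ne0$ such that $q^0=q^*+tu_1\in\mathcal Q_{M''}$ for some $M''<M$. Apply (L) to $q^0$, and mix the result with a fraction $C\delta$ of $q^0$. This gives $q'\in\mathcal Q_M$ with $\|q'-q^0\|_\infty\le C_\delta\lambda$ and $\lambda H(q^0)\preceq\xi(bq')$.

Put $\Psi=\Psi_{q^n}(q'-q^n)$. Inequality (6) reads
$$\xi(\Psi)\le(\widehat P-P)\Psi.\tag{13}$$
We have $\|\Psi-t\varphi_1\|_2\le C\Delta+C_\delta\lambda$ and $\|f_n-f\|_2\le C\Delta$. So the right side of (13) equals $t(\widehat P-P)\varphi+o_1(\lambda)$.

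By Lemma A.1(b), the left side equals $\xi(q'/q^n)+o_1(\lambda)$. We use the identity
$$\frac{q'}{q^n}=bq'-b^2q^0q^n+bq^0+\frac b{q^n}(q^n-q^*)\big[bq^0(q^n-q^*)-(q'-q^0)\big].$$
The third term is deterministic. The last term contains two factors that are bounded in $\|\cdot\|_s$ and tend to $0$ in $C^{s-1}$ in probability, so its $\|\cdot\|_s$ norm tends to $0$ in probability. Both terms contribute $o_1(\lambda)$.

The weight $a=b^2q^0$ is positive and Lipschitz. Moreover, $H_a$ is upper semicontinuous on $\mathcal Q_M$, and $R\Theta q^n\to q^*$ in probability. So (U) gives $\xi(aq^n)\preceq\lambda H_a(q^*)$. Since $H(q^0)-H_a(q^*)=\Phi(t)$, letting $\delta\to0$ in (13) yields
$$\mathbb E\big[\Phi(t)-t\lambda^{-1}(\widehat P-P)\varphi\big]_+\to0.$$
Divide by $|t|$ and let $t\to0$ from each side. This proves the interval statement. For a regular target we may differentiate $\Phi$ under the integral, because $\sigma$ is Lipschitz on compact subsets of the interior of $K$. This gives (3). ∎

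**Proof of Proposition 4.2.** (a) For $x_1\ne1/2$, the linear map $\pi\mapsto\nabla^s\pi(x)$ is onto. To see this, write $\alpha=(\alpha_1,\alpha')$ with $|\alpha|=s$. Use $(x_1^{\alpha_1}-\frac1{\alpha_1+1})x'^{\alpha'}$ when $\alpha_1\ge1$, and $(x_1-\frac12)x'^{\alpha'}$ when $\alpha_1=0$. A concave function is differentiable almost everywhere, so Fubini's theorem gives the claim.

(b) Let $u\in C^s$ be balanced, with $q^*+u\in\mathcal Q_{M''}$ for some $M''<M$. The test function $\varphi=\Psi_{q^*}(u)\in C^s$ has $u_1=u$, and concavity gives $\Phi'(0+)\ge\Phi(1)$. If $\Phi(1)>0$, Theorem 4.1 shows that $\varphi$ has a positive bias of order $\lambda$. By Lemma A.2, so does any polynomial close enough to $\varphi$ in $C^s$.

The existence of $u$ with $\Phi(1)>0$ is an open condition on the target. To see that it is dense, start from any target $f_0$ with first component $q^0$. Let $\psi\ne0$ be small, smooth, $\mathbb Z^d$-periodic and balanced. Take $q^*=q^0+h^s\psi(\cdot/h)$ with $1/h\in\mathbb N$, and $u=q^0-q^*$. As $h\to0$,
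$$\Phi(1)\to\int_Q\frac{f_0^\gamma}{q^0}\Big[\sigma(\nabla^sq^0(x))-\int_Q\sigma\big(\nabla^sq^0(x)+\nabla^s\psi(y)\big)\,dy\Big]dx.$$
This is positive by strict concavity. ∎

**Proof of Theorem 4.4.** *Upper bounds.* Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Extend it and mollify to obtain a 1-Lipschitz $\varphi^h$ with $\|\varphi-\varphi^h\|_\infty\le h$ and $\|\varphi^h\|_s\le Ch^{1-s}$. Then $|(\widehat P-P)(\varphi-\varphi^h)|\le Ch\Delta$.

If $d>2s$, Lemma A.2 gives $\mathbb EW_1\le C(h\sqrt\lambda+h^{1-s}\lambda)$, and we take $h^{2s}=\lambda$. The KL upper bound is (5).

If $3\le d<2s$, take $h^s=\rho_n$. Lemma A.2 and (4) give
$$\mathbb EW_1\lesssim h\rho_n+h^{1-s}\rho_n^2+n^{-1/2}\sum_{j\ge0}2^{jd/2}\min(2^{-j},2^{-js}h^{1-s})\lesssim h^{s+1}.$$

*Lower bounds.* There is a smooth, periodic, balanced $\psi$ with $|\nabla^s\psi|\le M'$ and $\int_Q\sigma(\nabla^s\psi)<\sigma(0)$. For a strictly convex norm, any small nonzero $\psi$ works. If $M'$ is close to $M$, take $\psi=\psi(y_1)$ with $|\nabla^s\psi|=M'$ outside a small set, and use Proposition 3.2(a).

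Let $q^*=1+h^s\psi(\cdot/h)$ and $q_k^*=1$ for $k\ge2$, where $1/h\in\mathbb N$ and $h^{2s}/\lambda\to\theta>0$. Then $f^\gamma b\to g^\gamma$ uniformly, and $H(1)-H(q^*)$ has a positive limit that does not depend on $\theta$. From $F(q^\lambda)\le F(1)$ we get $H(q^\lambda)\ge H(1)-C\theta$. Fixing a small $\theta$ gives $H(q^\lambda)-H(q^*)\ge c>0$.

Choose a bounded measurable supergradient of $\sigma$ at $\nabla^s\psi(y)$. Approximate it closely in $L^1$ by a field $J\in C_c^\infty((0,1)^d)$, extended periodically. With $w=q^\lambda-q^*$, concavity gives, for large $n$,
$$\int g^\gamma J(x/h)\cdot\nabla^sw\ge c/2.$$
Integration by parts yields $\int wm_h\ge ch^s/2$, where
$$m_h=(-h)^s\sum_\alpha D^\alpha\big(g^\gamma J_\alpha(\cdot/h)\big),\qquad\|m_h\|_\infty\le C,\qquad\operatorname{Lip}m_h\le C/h.$$
Thus $\|w\|_2^2\gtrsim\lambda$, and Theorem 3.3 gives the KL lower bound.

For $W_1$, put $\varphi=m_h/g-\int_0^{x_1}m_hD_1(1/g)\,dx_1$. This function is bounded, has Lipschitz constant $O(1/h)$, and satisfies $gD_1\varphi=D_1m_h$. Both $q^\lambda$ and $q^*$ tend uniformly to $1$, and $\|w\|_2\le C\sqrt\lambda$. Linearizing $p_q$ therefore gives $p_{S^\lambda}-f=D_1(g\bar w)+o(\sqrt\lambda)$ in $L^2$.

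Since $\bar w$ vanishes at $x_1=0$ and $x_1=1$, we have $\int\varphi\,D_1(g\bar w)=\int wm_h$. By Theorem 3.3, $\mathbb E(\widehat P-P)\varphi\gtrsim h^s$. Hence $\mathbb EW_1\gtrsim h^{s+1}\asymp n^{-(s+1)/(2d)}$. ∎
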